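\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\esp}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Weak error for nested Monte Carlo: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with the bias of nested Monte Carlo estimators of
$\esp{f(\esp{F(Y,Z)|Y})}$ when $f$ is the indicator function of a half-line.
Giorgi, Lemaire and Pag\`es expanded this bias, and the density of the inner
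estimator, to an arbitrary order. We obtain both expansions at once from
Taylor's inequality for a conditional distribution function. The coefficients,
the moment condition and the uniform remainder are the same as theirs, and only
one of their regularity assumptions is used.
\end{abstract}

\noindent\emph{Keywords:} Nested Monte Carlo; Weak error expansion;
Richardson--Romberg extrapolation; Landau--Kolmogorov inequality.

\noindent\emph{MSC 2020:} primary 65C05; secondary 41A60.

\section{Introduction}

Nested simulation replaces a conditional expectation $X_0=\esp{F(Y,Z)|Y}$, which
cannot be sampled directly, by an average $X_h$ of $K=1/h$ inner samples. The
price is a bias $\esp{f(X_h)}-\esp{f(X_0)}$, also called weak error. The
multilevel estimator of Giles~\cite{Gil08} needs only the order of this bias,
while the weighted estimator of Lemaire and Pag\`es~\cite{LP17} needs an
expansion
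\begin{equation}\label{eq:WE}\tag{$WE_{1,R}$}
\esp{f(X_h)}=\esp{f(X_0)}+\sum_{r=1}^R c_rh^r+o(h^R).
\end{equation}
Indeed, its weights combine the levels $h,h/M,\dots,h/M^{R-1}$ so as to cancel
the terms in $h,\dots,h^{R-1}$. The gain is largest for indicator payoffs, for
which \eqref{eq:WE} has to come from the regularity of the underlying
distributions.

For these payoffs the first order term was found by Gordy and
Juneja~\cite{GJ10}, who expand the joint density of $X_0$ and of the rescaled
inner error in its first variable (see also~\cite[Theorem 2.2]{XHW20}). Similar
expansions occur in credit risk under the name of granularity
adjustment~\cite{MW02}, and the whole series, of Kramers--Moyal type, is written
formally in~\cite[Equation (3.2)]{Vor10}. The expansion in powers of $h$ at any
order $R$, with a uniform remainder $\Or(h^{R+1/2})$, is the main result of
Giorgi, Lemaire and Pag\`es~\cite[Proposition 5.1]{GLP18}. Recent work still
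refers to that paper for it~\cite{BCL25}, and we know of no other proof.

The proof in~\cite{GLP18} starts from an expansion of $\esp{g(X_h)}$ for smooth
test functions $g$. Integrations by parts, in the coefficients and in the
integral remainder, turn it into an expansion of the density of $X_h$. The
distribution function then requires a second argument, under additional
assumptions, to integrate each term over a half-line.

Our aim is to give a direct proof (see Proposition~\ref{prop:main}). Like Gordy
and Juneja, we freeze the inner error $\Delta_h=X_h-X_0$. The function we expand
is the conditional \emph{distribution function} of $X_0$ given $\Delta_h$, and
two observations make this work at every order. First, this function lies
between $0$ and $1$, so a bound on its last derivative bounds all the others.
Second, $\esp{\Delta_h^n\un_{\{X_0\le x\}}}$ is a polynomial in $h$, so its
coefficients are as regular in $x$ as its values. The expansions of the
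distribution function and of the density are then two cases of one inequality.
No test function, integration by parts or integral remainder is involved, and
neither the assumption of~\cite{GLP18} on the law of $(X_0,Y)$ nor the
additional assumptions just mentioned are needed.

Two ingredients are borrowed from~\cite{GLP18}. One is the description of the
moments of $\Delta_h$ by Bell polynomials and the Marcinkiewicz--Zygmund
inequality, which we prove again in a few lines. The other is interpolation in
$h$, which is used there, through a Vandermonde system, to show that some
improper integrals converge.

Section~\ref{sec:nested} sets the notation and Section~\ref{sec:useful} contains
two elementary lemmas. In Section~\ref{sec:indicator} we prove the expansions,
and then match their coefficients with those of~\cite{GLP18}.

\section{Nested Monte Carlo framework}\label{sec:nested}

Let $Y$ be an $\R^d$-valued random vector, let $Z,Z_1,Z_2,\dots$ be i.i.d.\
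$\R^q$-valued random vectors independent of $Y$, and let
$F:\R^d\times\R^q\to\R$ be Borel. As in~\cite{GLP18}, we assume throughout that
$\Xi=F(Y,Z)$ belongs to $L^2$. Fix $K_0\in\N^*$ and put
$\Hr=\{1/K:K\in K_0\N^*\}$. For $h=1/K\in\Hr$, let
\[
X_0=\esp{\Xi|Y},\qquad X_h=\frac1K\sum_{k=1}^KF(Y,Z_k),\qquad \Delta_h=X_h-X_0.
\]
Given $Y=y$, the error $\Delta_h$ is the average of $K$ independent copies of the
centered variable $D(y)=F(y,Z)-\esp{F(y,Z)}$. We write $F_\xi$ and $f_\xi$ for
the distribution function and the density of a random variable $\xi$.

The order $R\ge0$ is a fixed integer. Our only regularity assumption is the
following one: there is $L<+\infty$ such that, for every $h\in\Hr$ and
$\PP_{\Delta_h}$-almost every $v$, the law of $X_0$ given $\Delta_h=v$ has a
$2R+1$ times differentiable density with
\begin{equation}\label{eq:D}\tag{$D_R$}
\sup_{x\in\R}\bigl|\partial_x^{2R+1}f_{X_0|\Delta_h=v}(x)\bigr|\le L.
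\end{equation}
This is the bound assumed in part $(a)$ of~\cite[Proposition 5.1]{GLP18}. It
holds for every $R$ if, for example, $Y=(Y',Y'')$ is a nondegenerate Gaussian
vector in $\R\times\R^{d-1}$ and $F(y,z)=y'+\Psi(y'',z)$. Indeed, $\Delta_h$ is
then a function of $(Y'',Z_1,\dots,Z_K)$, given which $X_0$ is Gaussian with a
fixed positive variance.

\section{Useful results}\label{sec:useful}

By Lagrange's interpolation formula, for distinct real numbers $t_0,\dots,t_m$
there are weights $w_{k,i}$, depending on these nodes only, such that every
polynomial $Q(t)=\sum_{k=0}^ma_kt^k$ satisfies
\begin{equation}\label{eq:lagrange}
a_k=\sum_{i=0}^m w_{k,i}\,Q(t_i),\qquad k=0,\dots,m.
\end{equation}
A classical consequence is a crude form of the Landau--Kolmogorov inequality.

\begin{Lemma}[Intermediate derivatives]\label{lem:landau}
For each $m\ge1$ there is a constant $\gamma_m$ such that every $m$ times
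differentiable function $u:\R\to\R$ satisfies
\[
\max_{0\le k\le m}\|u^{(k)}\|_\infty\le \gamma_m\bigl(\|u\|_\infty+\|u^{(m)}\|_\infty\bigr).
\]
\end{Lemma}

\begin{proof}
For any $x\in\R$, Taylor's inequality bounds the polynomial
$Q(t)=\sum_{k<m}u^{(k)}(x)t^k/k!$ on $[0,1]$ by
$\|u\|_\infty+\|u^{(m)}\|_\infty$. Apply~\eqref{eq:lagrange} with $m$ fixed
nodes in $[0,1]$.
\end{proof}

Assume now that $\Xi\in L^{2R+1}$. For $\PP_Y$-almost every $y$, the variable
$D(y)$ has cumulants $\kappa_{j,y}$, $1\le j\le 2R$, and $\kappa_{1,y}=0$.
Define the numbers $b_{r,k}(y)$ by
\begin{equation}\label{eq:bell}
\exp\Biggl(t\sum_{j=2}^{2R}\kappa_{j,y}\frac{s^{j-1}}{j!}\Biggr)
=\sum_{r,k\ge0}b_{r,k}(y)\,t^k\,\frac{s^r}{r!}.
\end{equation}
Thus $b_{0,0}=1$, and any other $b_{r,k}$ vanishes unless $1\le k\le r$.

\begin{Lemma}[Moments of the inner error]\label{lem:moments}
Assume $\Xi\in L^{2R+1}$. Then $\esp{|\Delta_h|^{2R+1}}=\Or(h^{R+1/2})$ and, for
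$0\le n\le 2R$ and $h\in\Hr$,
\begin{equation}\label{eq:moments}
\frac1{n!}\,\esp{\Delta_h^n|Y}=\sum_{r=0}^n\frac{h^r}{r!}\,b_{r,n-r}(Y),
\end{equation}
where each $b_{r,n-r}(Y)$ is integrable.
\end{Lemma}

\begin{proof}
For $p\ge2$ and i.i.d.\ centered variables $\xi_k$, the Marcinkiewicz--Zygmund
inequality \cite[Chapter VII, \S3]{Shi96} gives
$\|\xi_1+\dots+\xi_K\|_p\le C_p\sqrt K\,\|\xi_1\|_p$, where $C_p$ depends on $p$
only. Used conditionally on $Y$ with $p=\max(2,2R+1)$, it yields
$\|\Delta_h\|_{2R+1}\le\|\Delta_h\|_p\le C_p\sqrt h\,\|\Xi-X_0\|_p$.

The $j$th cumulant is additive over independent summands and homogeneous of
degree $j$, so that of $\Delta_h$ given $Y=y$ is $h^{j-1}\kappa_{j,y}$. By the
definition of cumulants, $\esp{\Delta_h^n|Y=y}/n!$ is therefore the coefficient
of $t^n$ in $\exp\bigl(\sum_{j=2}^{2R}h^{j-1}\kappa_{j,y}t^j/j!\bigr)$. This
function is~\eqref{eq:bell} at $s=ht$, whence~\eqref{eq:moments}. Finally,
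by~\eqref{eq:lagrange} with nodes $h_0,\dots,h_n\in\Hr$, each $b_{r,n-r}(Y)$ is
a linear combination of the integrable variables $\esp{\Delta_{h_i}^n|Y}$.
\end{proof}

\section{Indicator function and smooth conditional density}\label{sec:indicator}

\subsection{Weak error}

The coefficients of the expansions are built from the functions
\[
U_{r,n}(x)=\esp{b_{r,n-r}(Y)\,\un_{\{X_0\le x\}}},\qquad 0\le r\le n\le 2R.
\]
Let $\mathcal D$ be the vector space of $2R+2$ times differentiable functions on
$\R$ whose derivatives of orders $0,\dots,2R+2$ are all bounded.

\begin{Proposition}[Bias error: smooth conditional density]\label{prop:main}
Let $R\ge0$. Assume that $\Xi\in L^{2R+1}$ and that~\eqref{eq:D} holds. Then
$F_{X_0}$, $F_{X_h}$ and all the $U_{r,n}$ belong to $\mathcal D$. Set
\[
A_r=\sum_{n=r}^{2R}(-1)^n\,U_{r,n}^{(n)},\qquad r=0,\dots,2R.
\]

\noindent$(a)$ The densities $f_{X_h}=F_{X_h}'$ and $f_{X_0}=F_{X_0}'$ satisfy,
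uniformly in $x\in\R$,
\begin{equation}\label{eq:density}
f_{X_h}(x)=f_{X_0}(x)+\sum_{r=1}^R\frac{h^r}{r!}A_r'(x)+\Or(h^{R+\frac12}).
\end{equation}

\noindent$(b)$ Uniformly in $x\in\R$,
\begin{equation}\label{eq:cdf}
F_{X_h}(x)=F_{X_0}(x)+\sum_{r=1}^R\frac{h^r}{r!}A_r(x)+\Or(h^{R+\frac12}),
\end{equation}
and $A_r(x)=\lim_{a\to-\infty}\int_a^xA_r'(t)\,\mathrm dt$ for $r=1,\dots,R$.
\end{Proposition}

\begin{proof}
Let $G_h(x,v)=\PP(X_0\le x\,|\,\Delta_h=v)$ be a regular conditional
distribution function. For $\PP_{\Delta_h}$-almost every $v$ we have
$0\le G_h\le1$ and $|\partial_x^{2R+2}G_h|\le L$. Lemma~\ref{lem:landau} then
gives, with $C=\gamma_{2R+2}(1+L)$,
\begin{equation}\label{eq:bound}
|\partial_x^kG_h(x,v)|\le C,\qquad x\in\R,\quad 0\le k\le 2R+2.
\end{equation}
Conditioning on $\Delta_h$, we get, for $0\le n\le 2R$,
\begin{align*}
F_{X_h}(x)&=\PP(X_0\le x-\Delta_h)=\esp{G_h(x-\Delta_h,\Delta_h)},\\
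T_{h,n}(x)&:=\frac1{n!}\,\esp{\Delta_h^n\,\un_{\{X_0\le x\}}}
=\frac1{n!}\,\esp{\Delta_h^n\,G_h(x,\Delta_h)}.
\end{align*}
By~\eqref{eq:bound} and dominated convergence, these functions belong to
$\mathcal D$ and may be differentiated under the expectation. In particular
$F_{X_0}=T_{h,0}\in\mathcal D$.

Let $j\in\{0,1\}$. Taylor's inequality and~\eqref{eq:bound} give
\[
\Biggl|\partial_x^jG_h(x-v,v)-\sum_{n=0}^{2R}\frac{(-v)^n}{n!}\,\partial_x^{n+j}G_h(x,v)\Biggr|
\le C\,|v|^{2R+1}.
\]
Put $v=\Delta_h$ and take expectations. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:key}
\Biggl\|F_{X_h}^{(j)}-\sum_{n=0}^{2R}(-1)^n\,T_{h,n}^{(n+j)}\Biggr\|_\infty
\le C\,\esp{|\Delta_h|^{2R+1}}=\Or(h^{R+\frac12}).
\end{equation}

Now condition on $Y$ instead. Since $X_0$ is a function of $Y$,
Equation~\eqref{eq:moments} shows that
$T_{h,n}=\sum_{r=0}^n\frac{h^r}{r!}U_{r,n}$. By~\eqref{eq:lagrange} with fixed
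nodes $h_0,\dots,h_n\in\Hr$, each $U_{r,n}$ is a linear combination of the
$T_{h_i,n}$, hence belongs to $\mathcal D$. The sum in~\eqref{eq:key} is
therefore equal to
\[
\sum_{r=0}^{2R}\frac{h^r}{r!}\,A_r^{(j)},
\]
where $A_0=F_{X_0}$ and every $A_r^{(j)}$ is bounded. The terms with $r>R$ are
thus $\Or(h^{R+1})$ uniformly in $x$. This proves~\eqref{eq:density} when $j=1$
and~\eqref{eq:cdf} when $j=0$.

The last claim says that the bounded vector $(A_1(x),\dots,A_R(x))$ tends to $0$
as $x\to-\infty$. By~\eqref{eq:cdf}, each of its limit points
$(\lambda_1,\dots,\lambda_R)$ satisfies
$\sum_{r=1}^R\lambda_rh^r/r!=\Or(h^{R+1/2})$ as $h\to0$ in $\Hr$, and so is
zero.
\end{proof}

In particular, \eqref{eq:WE} holds for $f=\un_{(-\infty,x]}$ with
$c_r=A_r(x)/r!$.

\subsection{Coefficients of the expansion}

Let us check that Proposition~\ref{prop:main}
contains~\cite[Proposition 5.1]{GLP18}. Our assumptions are among those made
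there, so only the notation has to be compared. Equation~\eqref{eq:bell} is the
generating function of the partial Bell polynomials $\mathrm B_{r,k}$
\cite[Section 3.3]{Com74}. Hence, for $1\le k\le r$ and $r+k\le 2R$,
\[
b_{r,k}(y)=\mathrm B_{r,k}\Bigl(\frac{\kappa_{2,y}}2,\dots,\frac{\kappa_{r-k+2,y}}{r-k+2}\Bigr),
\]
which is the definition used in~\cite{GLP18}. The coefficient of $h^r/r!$ in the
expansion of the density is written there as
\begin{equation}\label{eq:Pr}
f_{X_0}(x)P_r(x)=\sum_{n=r+1}^{(2r+1)\wedge2R}(-1)^n
\int b_{r,n-r}(y)\,\partial_x^nf_{X_0,Y}(x,y)\,\mathrm dy.
\end{equation}
The pair $(X_0,Y)$ lives on the graph of a function, a Lebesgue null set, so
$f_{X_0,Y}$ must be understood as a generalized function. The integral
$\int b_{r,n-r}(y)f_{X_0,Y}(x,y)\,\mathrm dy$ is then the density of the signed
measure $\esp{b_{r,n-r}(Y)\un_{\{X_0\in\,\cdot\,\}}}$, that is $U_{r,n}'(x)$,
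and the integral in~\eqref{eq:Pr} is $U_{r,n}^{(n+1)}(x)$. This is also the
meaning that the integrations by parts of~\cite{GLP18} give to it. Since
$U_{r,n}=0$ for $n=r\ge1$ and for $n>2r$, the right-hand side of~\eqref{eq:Pr}
is $A_r'(x)$, and~\eqref{eq:density} is part $(a)$ of their result.

In their part $(b)$ the coefficient is $\esp{P_r(X_0)\un_{\{X_0\le x\}}}$, which
their proof treats as the improper integral of~\eqref{eq:Pr} over $(-\infty,x]$.
This is $A_r(x)$ by Proposition~\ref{prop:main}$(b)$, so their result is fully
recovered.

We end with a complement, not needed above: this improper integral is a true
expectation, under the same assumptions.

\begin{Proposition}[Integrability of the coefficients]
Under the assumptions of Proposition~\ref{prop:main}, let $1\le r\le R$ and set
$P_r=A_r'/f_{X_0}$ on $\{f_{X_0}>0\}$. Then $P_r(X_0)\in L^1$ and
$A_r(x)=\esp{P_r(X_0)\un_{\{X_0\le x\}}}$ for every $x\in\R$.
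\end{Proposition}

\begin{proof}
It suffices to show that $A_r'$ is integrable and vanishes almost everywhere on
$\{f_{X_0}=0\}$.

Apply~\eqref{eq:lagrange} to the polynomial
$t\mapsto\sum_{\ell=0}^R(th)^\ell A_\ell'(x)/\ell!$ with the nodes $1/i$,
$1\le i\le R+1$. As $h/i\in\Hr$ and $h\le1$, Equation~\eqref{eq:density} gives a
constant $C_1$ such that
\[
|A_r'(x)|\le C_1\Bigl(h^{-R}\sum_{i=1}^{R+1}f_{X_{h/i}}(x)+h^{1/2}\Bigr),
\qquad x\in\R,\quad h\in\Hr.
\]
Since $\|X_{h/i}\|_{2R+1}\le\|\Xi\|_{2R+1}$, Markov's inequality yields, for
$k\ge1$ and $h\in\Hr$,
\[
\int_{2^k\le|x|<2^{k+1}}|A_r'(x)|\,\mathrm dx
\le C_2\bigl(h^{-R}\,2^{-k(2R+1)}+2^kh^{1/2}\bigr).
\]
With $h=1/(K_0k^44^k)$ this is $\Or(k^{4R}2^{-k}+k^{-2})$, which is summable in
$k$. As $A_r'$ is bounded, it is integrable.

If $f_{X_0}(x)=\esp{\partial_xG_h(x,\Delta_h)}$ is zero, then the nonnegative
variable $\partial_xG_h(x,\Delta_h)$ is zero almost surely. So every $T_{h,n}'$,
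and hence every $U_{r,n}'$, vanishes on $\{f_{X_0}=0\}$. If a differentiable
function vanishes on a set, so does its derivative, except possibly at the
countably many isolated points of that set. By iteration, $A_r'$ vanishes on
$\{f_{X_0}=0\}$ outside a countable set.
\end{proof}

\end{document}
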